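# Sharp Energy Scaling under Spectral Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much energy a stable linear network is guaranteed to lose under spectral balancing. Balancing replaces the network matrix $A$ by $(1-\epsilon)A+\epsilon\Lambda$, where $\Lambda$ is symmetric, commutes with the Gramian of $A$, and has norm at most $\gamma<1$. Sarkar, Roozbehani and Dahleh showed that this increases energy by at most a constant factor. We show that, for networks of bounded spectral norm, the energy falls to at most a constant times a fractional power of its original value. Let $\|A\|\le L$, $r=(1-\epsilon\gamma)/(1-\epsilon)$ and $\theta=1-\log r/\log L$. For $L\ge r$ we prove an explicit matrix inequality between the two Gramians, with an optimal leading constant. We then find the worst case, over networks of all sizes, of both standard energy measures. For fixed $\epsilon$, $\gamma>0$ and $L>r$, a maximum energy $t$ becomes $\Theta(t^\theta(\log t)^{-1/2})$, and an average energy $t$ becomes $\Theta(t^\theta(\log t)^{\theta-3/2})$. At $L=r$ the rates are $\Theta(\log t)$ and $\Theta(\sqrt{\log t})$, and for $L<r$ both are bounded. These rates give the exact amount of balancing that guarantees robustness for a given norm bound and spectral radius.

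## I. Introduction

Directed networks such as vehicle platoons can amplify a single shock enormously, even when all their eigenvalues lie well inside the unit disc. The amplification is measured by the Gramian $P(A)$ of the network matrix $A$. Its largest eigenvalue $\mathcal M(A)$ is the energy caused by the worst unit shock, and its normalized trace $\mathcal E(A)$ is the energy per node caused by a random shock. Both can grow exponentially with the number of nodes. Our objective is to quantify how much of this growth is removed by making the network more symmetric.

Sarkar, Roozbehani and Dahleh [1] introduce an operation for this purpose, called spectral balancing. It mixes $A$, with weight $\epsilon$, with a symmetric matrix that shares the eigenvectors of $P(A)$. Their Theorem 1 states that, for fixed $\epsilon$ and fixed spectral radius, the balanced networks $A_n^\epsilon$ satisfy
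$$\mathcal M(A_n^\epsilon)=O(\mathcal M(A_n)),\qquad \mathcal E(A_n^\epsilon)=O(\mathcal E(A_n)).$$
They observe a strict reduction in simulations, but the theorem does not guarantee one. We know of no later improvement of it.

Other work treats the effect of directedness from different angles. Savla, Shamma and Dahleh [2] survey energy scaling in large networks. Asllani et al. [3] and Baggio et al. [4] relate transient amplification to non-normality and to directed structure. Pirani, Sandberg and Johansson [5] compare the $\mathcal H_\infty$ norms of directed and undirected consensus networks, for balanced digraphs and for trees. Ofir, Bullo and Margaliot [6] use balancing by diagonal similarity, a different operation, to design contracting networks.

We show that balancing strictly improves the scaling of every sequence of networks with bounded norm and unbounded energy, when the balancing parameters are fixed. Theorem 1 bounds $P(A^\epsilon)$ by an explicit concave function of $P(A)$, and its constant cannot be lowered. It applies to every stable network and implies the theorem of [1]. Theorem 2 finds the worst-case orders of $\mathcal M(A^\epsilon)$ and $\mathcal E(A^\epsilon)$, including logarithmic factors, given bounds on the norm and the original energy. Theorem 3 does the same, for $L>1/(1-\epsilon)$, when the symmetric matrix is chosen optimally.

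The proofs build on known ideas. The observation that the symmetric matrix contracts the norm defined by the Gramian comes from [1]. The use of an operator monotone function to interpolate between two quadratic norms is classical (see Donoghue [7]), and we apply it through Hansen's inequality [8]. For the logarithmic factors we work in the frequency domain. The average energy also requires the dilation theorem of Sz.-Nagy [10] and an elementary convexity property of contractions.

Section II fixes notation, and Section III defines energy, balancing and the networks used in our lower bounds. Section IV contains the main results. Section V applies them to robustness and to platoons, and Section VI concludes. The proofs are collected in the appendix.

## II. Mathematical Notation

**Matrix Theory:** We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\rho(\cdot)$ for the spectral radius, and $e_j$ for a coordinate vector. For an $n\times n$ matrix, $\|X\|_{\rm av}^2=\frac1n\operatorname{tr}(X^*X)$. A contraction is a matrix with $\|X\|\le1$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. For positive definite $Q$ we put $\|x\|_Q^2=x^TQx$. Functions of symmetric matrices are defined through the spectral decomposition.

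**Order Notation:** The symbols $O$, $o$ and $\Theta$ have their usual meaning. We write $f\asymp g$ if $f/g$ lies between two positive constants, whose dependence on parameters is stated in each case.

**Miscellaneous:** The average over the unit circle is $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\phi)\,d\phi$.

## III. Preliminaries

A network is a real $n\times n$ matrix $A$, whose response to a shock $\omega$ is
$$x(k+1)=Ax(k),\qquad x(0)=\omega .$$
A large network is a sequence $A_n$ of such matrices, where $A_n$ has size $n$.

**Assumption 1.** Every network to be balanced is stable, that is, $\rho(A)<1$.

The next three definitions follow [1].

**Definition 1.** The Gramian of $A$ is $P(A)=\sum_{k\ge0}(A^T)^kA^k$, the unique solution of
$$P=A^TPA+I. \tag{1}$$
The maximum energy is $\mathcal M(A)=\|P(A)\|$. We put $\mathcal H_2(A)=\operatorname{tr}P(A)$, and the average energy is $\mathcal E(A)=\mathcal H_2(A)/n$.

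Thus $\omega^TP(A)\omega=\sum_k\|x(k)\|^2$ and $1\le\mathcal E(A)\le\mathcal M(A)$.

**Definition 2.** A large network is robust if $\mathcal H_2(A_n)$ is bounded by a polynomial in $n$. Otherwise it is fragile.

**Definition 3 (Spectral Balancing).** Fix $0<\epsilon<1$ and $0\le\gamma<1$. A balanced version of $A$ is any matrix
$$A^\epsilon=(1-\epsilon)A+\epsilon\Lambda,$$
where $\Lambda$ is real symmetric, commutes with $P(A)$, and satisfies $\|\Lambda\|\le\gamma$.

**Remark 1.** Equivalently, $\Lambda=U\Gamma U^T$, where $U$ is an orthogonal matrix that diagonalizes $P(A)$ and $\Gamma$ is diagonal with $\rho(\Gamma)\le\gamma$. This is the form used in [1], where $\gamma=\rho(A)$. Our upper bounds in Section IV need no relation between $\gamma$ and $\rho(A)$. Our extremal examples satisfy $\rho(A)=\gamma$, so the results are sharp in the setting of [1] as well.

Throughout the paper,
$$\beta=1-\epsilon,\qquad \lambda=\epsilon\gamma,\qquad r=\frac{1-\lambda}{\beta}>1 .$$
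The letter $L$ denotes an upper bound on $\|A\|$. For $L\ge r$ we put
$$\theta=1-\frac{\log r}{\log L}\in[0,1),\qquad \ell(t)=1+\frac{\log t}{2\log L}.$$
Note that $r=L^{1-\theta}$.

**Amplifying lines.** Let $L\ge r$, let $m\ge1$ be an integer, and let $1\le w\le L$. The network $A=Z(m,w)$ has nodes $0,\dots,m$ and one further node $*$. It is given by
$$Ae_0=0,\qquad Ae_j=w_je_{j-1}\ \ (1\le j\le m),\qquad Ae_*=\gamma e_*,$$
where $w_1=\dots=w_{m-1}=L$ and $w_m=w$. Its entries are nonnegative, $\rho(A)=\gamma$, and $\|A\|\le L$. Its gain is $G=wL^{m-1}$. Every $G\ge1$ is the gain of such a network, and
$$m\le\ell(G^2)\le m+1. \tag{2}$$

## IV. Energy in Balanced Networks

### A. Comparison of Gramians

For $t\ge0$ define
$$\Phi_L(t)=\begin{cases}\dfrac{\big(1+(L^2-1)t\big)^\theta-1}{L^{2\theta}-1},& L>r,\\[3mm] \dfrac{\log\big(1+(L^2-1)t\big)}{\log L^2},& L=r.\end{cases}$$
This function converts the energy of a line with edge weights $L$ into that of a line with edge weights $L/r$:
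$$\Phi_L\Big(\sum_{i=0}^jL^{2i}\Big)=\sum_{i=0}^j(L/r)^{2i}. \tag{3}$$
Our first result says that the same conversion bounds the energy of every balanced network.

**Theorem 1.** *Let $0<\epsilon<1$, $0\le\gamma<1$ and $L\ge r$.*

*(a) If $A$ is stable and $\|A\|\le L$, then every balanced version of $A$ is stable and*
$$P(A^\epsilon)\preceq\frac1{1-\epsilon\gamma}\,\Phi_L\big(P(A)\big). \tag{4}$$

*(b) Suppose that $g:[1,\infty)\to\mathbb R$ satisfies $P(A^\epsilon)\preceq g(P(A))$ for all networks, of all sizes, with $\rho(A)=\gamma$ and $\|A\|\le L$, and for all their balanced versions. Then*
$$\limsup_{t\to\infty}\frac{g(t)}{\Phi_L(t)}\ge\frac1{1-\epsilon\gamma}.$$

The function $\Phi_L$ is concave, with $\Phi_L(0)=0$ and $\Phi_L(1)=1$. Hence $\Phi_L(t)\le t$ for $t\ge1$. Taking $L=\max\{\|A\|,r\}$ therefore recovers Theorem 1 of [1] with no additional hypothesis.

To see the improvement, use $1+(L^2-1)t\le L^2t$ for $t\ge1$. This gives $\Phi_L(t)\le\ell(t)$ when $L=r$, and
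$$P(A^\epsilon)\preceq\frac{P(A)^\theta}{(1-\epsilon\gamma)(1-r^2/L^2)}\qquad\text{when }L>r. \tag{5}$$

**Corollary 1.** *Fix $\epsilon$ and $\gamma$, and let $\mathcal N$ be either $\mathcal M$ or $\mathcal E$. If*
$$\frac{\log\mathcal N(A_n)}{\log(2+\|A_n\|)}\to\infty,$$
*then $\mathcal N(A_n^\epsilon)=o(\mathcal N(A_n))$ for every choice of balanced versions.*

The condition holds when the norm is bounded and the energy tends to infinity. It also holds when the edge weights are polynomially bounded and the energy grows faster than every polynomial.

Networks of low energy, on the other hand, can become somewhat worse under balancing. The next result gives the largest possible loss.

**Proposition 1.** *Every balanced version of a stable network satisfies $P(A^\epsilon)\preceq\kappa P(A)$, where*
$$\kappa=\max_{0\le a\le\gamma}\frac{1-a^2}{1-(\beta a+\lambda)^2}\le\frac1{1-\epsilon\gamma^2}.$$
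*Moreover, $\kappa$ is the supremum of $\mathcal E(A^\epsilon)/\mathcal E(A)$ over networks with $\rho(A)=\gamma$ and their balanced versions.*

The proof in [1] gives the constant $(1-q^2)^{-1}$ for $\mathcal M$ and $(1-q^2)^{-2}$ for $\mathcal E$, with $q=1-\epsilon+\epsilon\gamma$. Both diverge as $\epsilon\to0$ or $\gamma\to1$. Since $\kappa\le1/(1-\epsilon)$, the conclusion of [1] remains true even when $\gamma=\rho(A_n)$ tends to one.

### B. Worst-Case Scaling

Although (4) is optimal as a matrix inequality, the two scalar energies can be smaller than it suggests. Define
$$\mathcal M^*(t)=\sup\{\mathcal M(A^\epsilon):\|A\|\le L,\ \mathcal M(A)\le t\},$$
$$\mathcal E^*(t)=\sup\{\mathcal E(A^\epsilon):\|A\|\le L,\ \mathcal E(A)\le t\}.$$
The suprema run over stable networks of all sizes and over all their balanced versions.

**Theorem 2.** *Let $0<\epsilon<1$ and $0\le\gamma<1$. Put $\nu=\frac12$ if $\gamma>0$ and $\nu=0$ if $\gamma=0$. There is $t_0=t_0(\epsilon,\gamma)$ such that the following hold for $t\ge t_0$.*

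*(i) If $0<L<r$, then $\mathcal M^*(t)$ and $\mathcal E^*(t)$ lie between $1$ and $\big(1-(\beta L+\lambda)^2\big)^{-1}$.*

*(ii) If $L=r$, then, with constants depending only on $\epsilon$ and $\gamma$,*
$$\mathcal M^*(t)\asymp\ell(t),\qquad \mathcal E^*(t)\asymp\ell(t)^{1-\nu}.$$

*(iii) If $L\ge L_0>r$, then, with constants depending only on $\epsilon$, $\gamma$ and $L_0$,*
$$\mathcal M^*(t)\asymp t^\theta\,\ell(t)^{-\nu},\qquad \mathcal E^*(t)\asymp t^\theta\,\ell(t)^{\theta-1-\nu}.$$

*The lower bounds in (ii) and (iii) are attained by amplifying lines with $\Lambda=\gamma I$.*

For fixed $L$ and $\gamma>0$, the orders as $t\to\infty$ are as follows.

| | $\mathcal M^*(t)$ | $\mathcal E^*(t)$ |
|---|---|---|
| Bound of [1] | $O(t)$ | $O(t)$ |
| $L>r$ | $\Theta\big(t^\theta(\log t)^{-1/2}\big)$ | $\Theta\big(t^\theta(\log t)^{\theta-3/2}\big)$ |
| $L=r$ | $\Theta(\log t)$ | $\Theta(\sqrt{\log t})$ |
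| $L<r$ | $\Theta(1)$ | $\Theta(1)$ |

Part (iii) is uniform in $L$, so it also covers networks whose norm grows with their size. The quantity $\ell(t)-1$ is the number of steps needed to amplify a shock to energy $t$ at rate $L$. Since $t^\theta=t\,r^{-2(\ell(t)-1)}$, balancing saves a factor $r^2$ for each of these steps. If $L\ge L_0$ and the number of steps stays bounded, then $\mathcal M^*(t)$ and $\mathcal E^*(t)$ are of order $t$. Thus the growth condition in Corollary 1 cannot be dropped.

A designer is free to choose $\Lambda$. Let $\mathcal M_*(t)$ and $\mathcal E_*(t)$ be defined like $\mathcal M^*(t)$ and $\mathcal E^*(t)$, except that for each $A$ we first take the infimum over its balanced versions.

**Theorem 3.** *Fix $\epsilon$, $\gamma$ and $L>1/(1-\epsilon)$, and put $\theta_0=1+\log(1-\epsilon)/\log L$. As $t\to\infty$,*
$$\mathcal M_*(t)=\Theta(t^{\theta_0}),\qquad \mathcal E_*(t)=\Theta\big(t^{\theta_0}(\log t)^{\theta_0-1}\big).$$
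*The upper bounds are achieved by $\Lambda=0$. The lower bounds hold already for networks with $\rho(A)=\gamma$.*

Hence a power of the energy can survive every admissible choice of $\Lambda$. Optimizing $\Lambda$ may help a particular network, but in this regime its worst-case guarantee has the same order as that of uniform damping.

## V. Connections to Robustness

Theorem 2 locates the point at which balancing is certain to remove fragility.

**Corollary 2.** *Fix $L>1$ and $0<\gamma<1$, and put*
$$\epsilon_c=\frac{L-1}{L-\gamma}.$$
*Consider large networks with $\|A_n\|\le L$ and $\rho(A_n)=\gamma$, and fix $\epsilon$.*

*(a) If $\epsilon>\epsilon_c$, every balanced version satisfies $\mathcal H_2(A_n^\epsilon)=\Theta(n)$.*

*(b) If $\epsilon=\epsilon_c$, every balanced version satisfies $\mathcal H_2(A_n^\epsilon)=O(n^{3/2})$, and this order is attained.*

*(c) If $\epsilon<\epsilon_c$, some such network has a balanced version for which $\mathcal H_2$ grows exponentially.*

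**Vehicular platoons.** Let $DL_n$ be the directed line, with ones on the superdiagonal and zeros elsewhere. The homogeneous platoon $VP_n=\gamma I+DL_n$, with $0<\gamma<1$, has exponential energy [1, Proposition 4]. The threshold above is exact for this particular network.

**Proposition 2.** *Every balanced version of $VP_n$ is robust if and only if $\epsilon\ge\gamma$.*

For networks with $\|A_n\|\le1$, part (i) of Theorem 2 applies for every $\epsilon$. An example is the closed loop $\frac12(I+DL_n)$, which is used in [1] to bound the cost of asymmetric platoon control by $O(n^{3/2})$. Any fixed amount of balancing gives it $\mathcal H_2=\Theta(n)$, the least possible order.

## VI. Conclusions

For networks of bounded norm, spectral balancing reduces the order of the energy to at most a fractional power, a logarithm or a constant. Which case occurs depends on how the norm bound compares with $(1-\epsilon\gamma)/(1-\epsilon)$. We found the exact worst-case order in each case, for both the maximum and the average energy.

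These are statements about classes of networks, and an individual network may improve much more. The proofs use the requirement that $\Lambda$ commute with the Gramian. We have not determined what can be achieved by symmetric perturbations without this property.

## VII. Appendix

Throughout, $P=P(A)$ and $B=A^\epsilon$. We let $X_k$ be a binomial random variable with $k$ trials and success probability $1-\lambda$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections A–E they depend only on $\epsilon$ and $\gamma$, and also on $L_0$ in the upper bounds of Theorem 2(iii).

### A. Properties of Amplifying Lines

**Lemma 1.** *Let $A=Z(m,w)$ have gain $G$.*

*(a) The Gramian is diagonal. Its entries are $p_0=1$, $p_j=1+w_j^2p_{j-1}$ and $p_*=(1-\gamma^2)^{-1}$. Moreover $\operatorname{tr}P\le C_1G^2$, where*
$$C_1=3(1-r^{-2})^{-2}+(1-\gamma^2)^{-1}.$$

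*(b) If $\Lambda=\gamma I$, then for $0\le i\le j\le m$,*
$$[B^k]_{ij}=\mathbb P(X_k=j-i)\;r^{-(j-i)}\,w_{i+1}\cdots w_j, \tag{6}$$
*and the other entries of column $j$ vanish.*

*(c) For every $m\ge1$, we have $\sum_{k\ge0}\mathbb P(X_k=m)^2\ge c\,m^{-\nu}$.*

*Proof.* (a) The stated diagonal matrix solves (1). For $j<m$ we have $p_j=\sum_{i\le j}L^{2i}\le L^{2j}/(1-r^{-2})$. Therefore
$$\sum_{j<m}p_j\le \frac{G^2}{(1-r^{-2})^2},\qquad p_m\le1+\frac{G^2}{1-r^{-2}}.$$
Adding $p_*$ and using $G\ge1$ gives the trace bound.

(b) Expand $(\lambda I+\beta A)^k$ by the binomial theorem and use $\beta=(1-\lambda)/r$.

(c) We have $\sum_k\mathbb P(X_k=m)z^k=(1-\lambda)^mz^m(1-\lambda z)^{-m-1}$. For $z=e^{\mathrm i\phi}$,
$$|1-\lambda z|^2\le(1-\lambda)^2+\lambda\phi^2\le(1-\lambda)^2e^{\lambda\phi^2/(1-\lambda)^2}.$$
By Parseval's identity, the sum in (c) is at least $\langle e^{-(m+1)\lambda\phi^2/(1-\lambda)^2}\rangle$. This equals $1$ if $\lambda=0$. Otherwise, restricting the integral to $|\phi|\le(m+1)^{-1/2}$ gives the lower bound $cm^{-1/2}$. ∎

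### B. Proof of Theorem 1

**Part (a).** A function $f$ is operator monotone if $X\preceq Y$ implies $f(X)\preceq f(Y)$. We use two published facts.

- The functions $t^\theta$, for $0<\theta<1$, and $\log t$ are operator monotone on $(0,\infty)$ [9, Chapter V].
- If $f$ is continuous and operator monotone on $[0,\infty)$ with $f(0)=0$, then $T^*f(X)T\preceq f(T^*XT)$ for every contraction $T$ and every $X\succeq0$ [8].

By the first fact, $\Phi=\Phi_L$ satisfies the hypotheses of the second.

For $t\ge1$ we have
$$1+(L^2-1)\frac{t-1}{L^2}=\frac{1+(L^2-1)t}{L^2}.$$
Substituting this into the definition of $\Phi$ gives $\Phi((t-1)/L^2)=L^{-2\theta}(\Phi(t)-1)$, both for $L>r$ and for $L=r$.

Let $Q=\Phi(P)$. Since $P\succeq I$, we have $Q\succeq I$. Hansen's inequality with $T=A/L$, together with (1), gives
$$A^TQA\preceq L^2\,\Phi\Big(\frac{P-I}{L^2}\Big)=L^{2-2\theta}(Q-I)=r^2(Q-I).$$
The matrix $\Lambda$ commutes with $Q^{1/2}$, so $\|\Lambda x\|_Q\le\gamma\|x\|_Q$. Using $\beta r=1-\lambda$, we obtain
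$$\|Bx\|_Q\le(1-\lambda)\big(\|x\|_Q^2-\|x\|^2\big)^{1/2}+\lambda\|x\|_Q .$$
By convexity of the square,
$$\|Bx\|_Q^2\le\|x\|_Q^2-(1-\lambda)\|x\|^2 .$$
Applying this to $x,Bx,B^2x,\dots$ and summing gives $(1-\lambda)\sum_k\|B^kx\|^2\le x^TQx$ for every $x$. Hence $B$ is stable and (4) holds.

**Part (b).** Take $A=Z(2m,L)$ with $m$ large, and $\Lambda=\gamma I$. Put $K=L/r\ge1$ and
$$x=\sum_{j=m+1}^{2m}K^{-j}e_j .$$
For $0\le i\le2m$ let $J_i=\{j-i: m<j\le2m,\ j\ge i\}$. This is an interval of integers in $[0,2m]$, and $|J_i|=m$ for $i\le m$. By (3) and Lemma 1(a),
$$D:=x^T\Phi(P)x=\sum_{j=m+1}^{2m}\sum_{i=0}^jK^{-2i}=\sum_{i=0}^{2m}K^{-2i}|J_i|\ \ge\ \frac m2\sum_{i=0}^{2m}K^{-2i}.$$
By (6), $[B^kx]_i=K^{-i}\,\mathbb P(X_k\in J_i)$.

Consider those $k$ for which the mean $(1-\lambda)k$ lies in $[\min J_i+m^{2/3},\ \max J_i-m^{2/3}]$. There are at least $(|J_i|-4m^{2/3})/(1-\lambda)$ of them. For each, $X_k$ has variance at most $2m$, so Chebyshev's inequality gives $\mathbb P(X_k\in J_i)\ge1-2m^{-1/3}$. Summing over these $k$ and over $i$, we find
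$$x^TP(B)x\ge\frac{(1-2m^{-1/3})^2(1-8m^{-1/3})}{1-\lambda}\,D .$$
On the other hand, $x^Tg(P)x\le D\max_{m<j\le2m}g(p_j)/\Phi(p_j)$. Since $p_j\ge L^{2m}$ in this range, letting $m\to\infty$ proves the claim. ∎

### C. Proof of Corollary 1

Apply (5) with $L=L_n=\max\{\|A_n\|,2r\}$. We have $\|P^\theta\|=\mathcal M(A_n)^\theta$, and Jensen's inequality gives $\frac1n\operatorname{tr}P^\theta\le\mathcal E(A_n)^\theta$. Therefore
$$\frac{\mathcal N(A_n^\epsilon)}{\mathcal N(A_n)}\le\frac{4}{3(1-\lambda)}\;r^{-\log\mathcal N(A_n)/\log L_n}.$$
The right side tends to zero because $\log L_n\le C\log(2+\|A_n\|)$. ∎

### D. Proof of Proposition 1

Let $\psi(a)=(1-a^2)/(1-(\beta a+\lambda)^2)$. We have $\psi(\gamma)=1$. For $\gamma\le a<1$ we have $\beta a+\lambda\le a$, so $\psi(a)\le1$. Hence $\psi\le\kappa$ on $[0,1)$.

Let $\|x\|_P=1$ and put $a=\|Ax\|_P$. By (1), $\|x\|^2=1-a^2$. Also $\|Bx\|_P\le\beta a+\lambda$, so
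$$\|x\|_P^2-\|Bx\|_P^2\ge1-(\beta a+\lambda)^2\ge\|x\|^2/\kappa .$$
The inequality between the outer terms is homogeneous in $x$. Summing it along a trajectory of $B$ gives $P(B)\preceq\kappa P$.

By convexity of the square,
$$1-(\beta a+\epsilon\gamma)^2\ge\beta(1-a^2)+\epsilon(1-\gamma^2)\ge(1-\epsilon\gamma^2)(1-a^2).$$
This proves the bound on $\kappa$.

Finally, let $a\in[0,\gamma]$ maximize $\psi$, and take $A=\operatorname{diag}(\gamma,a,\dots,a)$ and $\Lambda=\gamma I$. Then $\mathcal E(B)/\mathcal E(A)\to\psi(a)=\kappa$ as $n\to\infty$. ∎

### E. Proof of Theorem 2

We take $t_0=C_1r^4$. Part (i) follows from $P(B)\succeq I$ and $\|B\|\le\beta L+\lambda<1$.

The other upper bounds need three lemmas. The first expresses the response at each frequency through the powers of a single matrix.

**Lemma 2.** *Let $0\le\eta\le\lambda$, $z=e^{\mathrm i\phi}$ and $\sigma=r(1+\eta\sin^2\phi)^{1/2}$. Put $R=\beta\sigma(zI-\epsilon\Lambda)^{-1}$ and $S=AR$. Then $\|R\|\le1$, $\|S\|\le\|A\|$, and $(S^k)^*S^k\preceq P$ for all $k\ge0$. Moreover,*
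$$(zI-B)^{-1}=\frac1{\beta\sigma}RF,\qquad\text{where } F=\sum_{k\ge0}\sigma^{-k}S^k .$$

*Proof.* Let $u$ be an eigenvalue of $\epsilon\Lambda$. It is real, and $v=|u|\le\lambda$. Put $y=\sin^2\phi$. Since $|\cos\phi|\le1-y/2$,
$$\begin{aligned}|z-u|^2&\ge(1-v)^2+vy\\&\ge(1-\lambda)^2+2(1-\lambda)(\lambda-v)+vy\\&\ge(1-\lambda)^2\big(1+(\lambda-v)y+vy\big)\ \ge\ (\beta\sigma)^2 .\end{aligned}$$
As $R$ is normal, $\|R\|\le1$, and so $\|S\|\le\|A\|$.

Since $R$ commutes with $P^{1/2}$, equation (1) gives
$$S^*PS\preceq R^*PR=P^{1/2}R^*RP^{1/2}\preceq P.$$
Hence $(S^k)^*S^k\preceq(S^k)^*PS^k\preceq P$. In particular the powers of $S$ are bounded, so the series for $F$ converges. The formula follows from $zI-B=(I-S/\sigma)(zI-\epsilon\Lambda)$. ∎

Parseval's identity gives
$$P(B)=\big\langle\big((zI-B)^{-1}\big)^*(zI-B)^{-1}\big\rangle. \tag{7}$$
Since $\beta\sigma\ge1-\lambda$, Lemma 2 implies
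$$\mathcal M(B)\le\frac{\langle\|F\|^2\rangle}{(1-\lambda)^2},\qquad \mathcal E(B)\le\frac{\langle\|F\|_{\rm av}^2\rangle}{(1-\lambda)^2}. \tag{8}$$

The next two lemmas are general facts about contractions, for which we claim no novelty.

**Lemma 3.** *If $T$ is a complex square contraction, then $h(k)=\|T^k\|_{\rm av}^2$ is a convex sequence.*

*Proof.* Expanding the product shows that
$$h(k)-2h(k+1)+h(k+2)=\tfrac1n\operatorname{tr}\big[(I-T^*T)\;T^k(I-TT^*)(T^k)^*\big].$$
The trace of a product of two positive semidefinite matrices is nonnegative. ∎

**Lemma 4.** *If $T$ is a complex square contraction with $\rho(T)\le\tau<1$, then every polynomial $f(z)=\sum_ka_kz^k$ satisfies*
$$\|f(T)\|_{\rm av}^2\le\frac{1+\tau}{1-\tau}\sum_k|a_k|^2 .$$

*Proof.* By the dilation theorem [10, Chapter I], there is a unitary operator $V$ on a Hilbert space containing $\mathbb C^n$ such that $T^kx=\Pi V^kx$ for all $x\in\mathbb C^n$ and $k\ge0$. Here $\Pi$ is the orthogonal projection onto $\mathbb C^n$. Writing $(\cdot,\cdot)$ for the inner product, we get
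$$n\|f(T)\|_{\rm av}^2\le\sum_{i=1}^n\|f(V)e_i\|^2=\sum_{j,k}a_j\bar a_k\sum_{i=1}^n(V^{j-k}e_i,e_i).$$
The inner sum has modulus $|\operatorname{tr}T^{|j-k|}|\le n\tau^{|j-k|}$. Now use $|a_ja_k|\le\frac12(|a_j|^2+|a_k|^2)$ and sum the geometric series. ∎

We also use the integral
$$\langle(1+b\sin^2\phi)^{-1}\rangle=(1+b)^{-1/2},\qquad b\ge0. \tag{9}$$
In the upper bounds we write $\ell=\ell(t)$.

**Upper bounds in (iii).** Choose $\eta=\min\{\lambda,\ L_0/r-1\}$, which is positive exactly when $\gamma>0$. Then
$$r\le\sigma\le\sqrt{rL_0},\qquad \sigma/L\le\sqrt{r/L_0}<1. \tag{10}$$
For $\mu\ge1$, Bernoulli's inequality and (9) give $\langle\sigma^{-2\mu}\rangle\le r^{-2\mu}(1+\eta\mu)^{-1/2}$. For $0\le\mu<1$ we use $\sigma\ge r$. Thus
$$\langle\sigma^{-2\mu}\rangle\le Cr^{-2\mu}(1+\mu)^{-\nu}\qquad\text{for all }\mu\ge0. \tag{11}$$

*Maximum energy.* Suppose that $\mathcal M(A)\le t$. Put $\mu=\ell-1$, so that $L^{2\mu}=t$. Lemma 2 gives $\|S^k\|\le\min\{L^k,L^\mu\}$. By (10),
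$$\|F\|\le\sum_{k\le\mu}(L/\sigma)^k+L^\mu\sum_{k>\mu}\sigma^{-k}\le C\sqrt t\,\sigma^{-\mu}.$$
Now (8) and (11) yield $\mathcal M(B)\le Ct\,r^{-2\mu}\ell^{-\nu}=Ct^\theta\ell^{-\nu}$.

*Average energy.* Suppose that $\mathcal E(A)\le t$. Lemma 2 gives $\|S^k\|_{\rm av}^2\le t$ for all $k$. Let $m$ be the least positive integer with $L^{2m}\ge t\ell$. Then
$$L^{2(m-1)}\le t\ell,\qquad \ell\le m+1\le2m .$$
Apply Lemma 3 to $T=S/L$. We have $h(0)=1$ and $h(m)\le tL^{-2m}\le1/\ell$. By convexity, for $0\le k<m$,
$$h(k)\le\frac{m-k}m+\frac1\ell\le\frac{2(m-k)+1}\ell .$$
Writing $k=m-1-j$, we obtain
$$\|S^k\|_{\rm av}^2=L^{2k}h(k)\le t\,(2j+3)L^{-2j}.$$
We use this bound for $k<m$ and the bound $t$ for $k\ge m$. By (10),
$$\|F\|_{\rm av}\le\sqrt t\,\sigma^{-m}\Big(\sigma\sum_{j\ge0}\sqrt{2j+3}\,(\sigma/L)^j+\frac r{r-1}\Big)\le C\sqrt t\,\sigma^{-m}.$$
Finally, $r^{-2m}=(L^{2m})^{\theta-1}\le(t\ell)^{\theta-1}$. So (8) and (11) give
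$$\mathcal E(B)\le Ct\,r^{-2m}(1+m)^{-\nu}\le Ct^\theta\ell^{\theta-1-\nu}.$$

**Upper bounds in (ii).** If $\mathcal M(A)\le t$, Theorem 1 gives $\mathcal M(B)\le\ell/(1-\lambda)$.

Suppose that $\mathcal E(A)\le t$. Choose $\eta=\lambda$ and $m=\lceil\ell\rceil$, so that $r^m\ge r\sqrt t$. The tail of $F$ satisfies
$$\Big\|\sum_{k\ge m}\sigma^{-k}S^k\Big\|_{\rm av}\le\sqrt t\sum_{k\ge m}r^{-k}\le\frac1{r-1}.$$
The matrix $T=S/r$ is a contraction. Since the powers of $S$ are bounded, $\rho(T)\le1/r$. Put $b=\lambda\sin^2\phi$ and $\Sigma=\sum_{k<m}(1+b)^{-k}$. Lemma 4 gives
$$\Big\|\sum_{k<m}\sigma^{-k}S^k\Big\|_{\rm av}^2\le\frac{r+1}{r-1}\,\Sigma .$$
We have $\Sigma\le m$ and $b\Sigma\le1+b\le2$, so $\Sigma\le3m/(1+mb)$. By (8) and (9),
$$\mathcal E(B)\le C\big(1+m(1+\lambda m)^{-1/2}\big)\le C\ell^{1-\nu}.$$

**Lower bounds in (iii).** Let $A=Z(m,w)$ have gain $G$, and let $\Lambda=\gamma I$. By (6) and Lemma 1(c),
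$$[P(B)]_{mm}\ge\sum_k[B^k]_{0m}^2\ge cG^2r^{-2m}m^{-\nu}.$$
Since $L^{m-1}\le G$, we have $r^{-(m-1)}=(L^{m-1})^{\theta-1}\ge G^{\theta-1}$. Hence
$$[P(B)]_{mm}\ge cG^{2\theta}m^{-\nu}. \tag{12}$$
Put $s=t/C_1\ge1$.

*Maximum energy.* Choose $G^2=s$. Lemma 1(a) gives $\mathcal M(A)\le t$, and (2) gives $m\le\ell(t)$. By (12), $\mathcal M(B)\ge ct^\theta\ell(t)^{-\nu}$.

*Average energy.* Choose $G^2=s\,\ell(s)$. Then
$$\ell(s)\le\ell(G^2)=\ell(s)+\frac{\log\ell(s)}{2\log L}\le\Big(1+\frac1{2\log r}\Big)\ell(s).$$
By (2), the size $n=m+2$ satisfies $\ell(s)\le n\le C\ell(s)$. Hence $\mathcal E(A)\le C_1G^2/n\le t$. By (12),
$$\mathcal E(B)\ge\frac{cG^{2\theta}m^{-\nu}}n\ge cs^\theta\ell(s)^{\theta-1-\nu}\ge ct^\theta\ell(t)^{\theta-1-\nu}.$$

**Lower bounds in (ii).** Let $m$ be the largest integer with $C_1r^{4m}\le t$. Then $m\ge1$ and $\ell(t)\le Cm$. Take $A=Z(2m,r)$ and $\Lambda=\gamma I$. By Lemma 1(a), both energies of $A$ are at most $t$.

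For $m<j\le2m$ and $0\le k\le m$, formula (6) shows that $B^ke_j$ is the probability vector of $j-X_k$. Let $x=\sum_{m<j\le2m}e_j$. The vector $B^kx$ has at most $2m+1$ nonzero entries, and they sum to $m$. Hence
$$\|B^kx\|^2\ge\frac{m^2}{2m+1}\ge\frac{\|x\|^2}3\qquad(0\le k\le m),$$
which gives $\mathcal M(B)\ge m/3$.

For the same $j$ and $k$ we have $\|B^ke_j\|^2=\sum_i\mathbb P(X_k=i)^2$. This equals $1$ if $\gamma=0$. In general $X_k$ has variance at most $m/4$, so with probability at least $3/4$ it lies within $\sqrt m$ of its mean. That range contains at most $3\sqrt m$ integers. The Cauchy–Schwarz inequality gives $\|B^ke_j\|^2\ge3/(16\sqrt m)$. Summing over $j$ and $k$, we obtain in both cases
$$\operatorname{tr}P(B)\ge cm^{2-\nu}. \tag{13}$$
Since $n=2m+2$, it follows that $\mathcal E(B)\ge c\,\ell(t)^{1-\nu}$. ∎

### F. Proof of Theorem 3

The choice $\Lambda=0$ is always admissible. Theorem 2(iii) with $\gamma=0$, for which $r=1/\beta$ and $\theta=\theta_0$, gives both upper bounds.

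For the lower bounds we return to the given $\gamma$, and note that $L>1/\beta\ge r$. Let $A=Z(m,w)$ have gain $G$, and let $\Lambda$ be any admissible matrix. By Lemma 1(a), $P$ is diagonal and $p_0<p_1<\dots<p_m$. Since $\Lambda$ commutes with $P$, we have $\Lambda_{ij}=0$ whenever $p_i\ne p_j$.

Give node $j$ the level $j$. Give node $*$ the level $j$ if $p_*=p_j$, and the level $0$ if there is no such $j$. The only edges of $B$ between different levels are the edges $j\to j-1$, which have weights $\beta w_j$. A walk of length $m$ from node $m$ to node $0$ must therefore consist of exactly these edges. Hence $[B^m]_{0m}=\beta^mG$.

Since $\beta^{m-1}=(L^{m-1})^{\theta_0-1}\ge G^{\theta_0-1}$, we obtain
$$[P(B)]_{mm}\ge\beta^2G^{2\theta_0}$$
for every admissible $\Lambda$. This is (12) with $\theta_0$ in place of $\theta$ and $0$ in place of $\nu$. The two choices of $G$ made after (12) now give the two lower bounds. ∎

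### G. Proof of Corollary 2

We have $\beta(L-r)=(L-1)-\epsilon(L-\gamma)$. Cases (a), (b) and (c) therefore correspond to $L<r$, $L=r$ and $L>r$. Case (a) follows from Theorem 2(i).

For (b), let $|z|=1$. Then $|\det(zI-A_n)|\ge(1-\gamma)^n$, and every singular value of $zI-A_n$ is at most $1+L$. Hence
$$\|(zI-A_n)^{-1}\|\le\frac{(1+L)^{n-1}}{(1-\gamma)^n}.$$
Identity (7), applied to $A_n$, shows that $\log\mathcal E(A_n)=O(n)$. Theorem 2(ii) then gives $\mathcal E(A_n^\epsilon)=O(\sqrt n)$.

To attain this order, take $A_n=Z(n-2,L)$ and $\Lambda=\gamma I$. The argument for (13) applies with $m=\lfloor(n-2)/2\rfloor$ and gives $\mathcal H_2(A_n^\epsilon)\ge cn^{3/2}$ for large $n$.

For (c), take the same networks. By (12), $\mathcal H_2(A_n^\epsilon)\ge c(L/r)^{2(n-2)}n^{-1/2}$. ∎

### H. Proof of Proposition 2

We have $\rho(VP_n)=\gamma$ and $\|VP_n\|\le1+\gamma$. For $L=1+\gamma$ the threshold is $\epsilon_c=\gamma$. By Corollary 2, every balanced version is robust when $\epsilon\ge\gamma$.

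Now let $\epsilon<\gamma$ and take $\Lambda=\gamma I$, so that $B=\gamma I+(1-\epsilon)DL_n$. Then
$$[B^k]_{1n}=\Big(\frac{1-\epsilon}{1-\gamma}\Big)^{n-1}\binom k{n-1}(1-\gamma)^{n-1}\gamma^{k-n+1}.$$
The proof of Lemma 1(c), with $\gamma$ in place of $\lambda$, gives
$$\mathcal H_2(B)\ge\frac c{\sqrt n}\Big(\frac{1-\epsilon}{1-\gamma}\Big)^{2(n-1)}.$$
This grows exponentially, so this balanced version is fragile. ∎
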